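# Exact inference for arbitrary bounded hypotheses in functional linear regression with stationary errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an arbitrary norm-bounded hypothesis on the slope in functional linear regression, with errors independent of the predictors. We transform any test designed for i.i.d. Gaussian errors of known variance into a test that keeps its level in finite samples, for all predictors and all strictly stationary errors. The level requires no moment, mixing or smoothness condition. Our main result is that the transformation asymptotically preserves the entire power function of any conditionally valid test, at the cost of an arbitrarily small fraction of the sample and of the noise variance. For i.i.d. Gaussian predictors and weakly dependent errors we prove this, after symmetrizing the test, up to effective dimension $n/\log^3 n$. This range is optimal up to the logarithmic factor, and it covers whole $L^2$-balls whenever the covariance kernel is Hölder continuous. For weakly dependent non-Gaussian predictors and i.i.d. Gaussian errors we prove it in a range that covers Sobolev balls. As an application, for i.i.d. Gaussian predictors with a known covariance operator of polynomial spectrum, we obtain exact tests of relevant hypotheses that come arbitrarily close to the Gaussian minimax power in the nonparametric regime. The key tool is a uniform law of large numbers for time shifts of residuals.

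## 1 Introduction

The functional linear model

$$Y_i=\int_0^1X_i(s)\,\beta_0(s)\,ds+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

is a basic tool of functional data analysis (Ramsay and Silverman, 2005). For independent data, optimal estimators and tests are well developed; see, for example, Yuan and Cai (2010) and Hilgert et al. (2013). For time series, the distributions of the usual statistics involve long-run covariance operators, which are hard to estimate.

Dette and Tang (2022) addressed this problem for errors that are independent of the predictors. They considered the relevant hypotheses

$$H_0:\|\beta_0\|_{L^2}^2\le\Delta\qquad\text{versus}\qquad H_1:\|\beta_0\|_{L^2}^2>\Delta,\tag{1.2}$$

and removed the nuisance parameters by the self-normalization of Dette et al. (2020). Related work includes Kutta et al. (2021) and Bastian (2026). The guarantee of Dette and Tang is asymptotic, concerns a fixed smooth slope, and needs moment and weak dependence conditions. Moreover, each new statistic requires its own invariance principle.

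This paper studies the general question behind that work: how much does it cost not to know the error process? We impose a strong form of freedom from nuisance parameters. A test is called *exact* if its rejection probability is at most $\alpha$ for every slope in the null hypothesis, every fixed sequence $X_1,\dots,X_n$ and every strictly stationary process $\{\varepsilon_i\}_{i\in\mathbb Z}$. We compare exact tests with those of a statistician who knows that the errors are i.i.d. Gaussian and knows their variance.

For i.i.d. Gaussian predictors whose eigenvalues satisfy $\sum_j\lambda_j\log^3j<\infty$, we show that the asymptotic cost is zero for every bounded hypothesis. Whatever power function the informed statistician attains on a ball with $(1-\delta)n$ observations, an exact test attains with $n$ observations (Corollary 2.1). The hypothesis need not be convex or smooth, and the statistic need not have a limit distribution. Thus rates, sharp constants and adaptivity, insofar as they are expressed by limiting power on bounded sets, pass from Gaussian theory to exact tests.

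For a simple hypothesis the errors are observed under the null, and one can compare them with their time shifts. The difficulty lies in composite hypotheses. There the comparison must succeed simultaneously for the residuals of all plausible slopes, which may have almost $n$ degrees of freedom. We show that stationarity alone localizes these residuals in the supremum norm of their Fourier transform. On the localized set we then prove a uniform law of large numbers for shifts.

Section 2.1 gives the construction. Sections 2.2 and 2.3 study its power for independent and dependent predictors, and Section 3 treats (1.2). Proofs are in Appendix A and auxiliary lemmas in Appendix B. The construction involves a non-convex maximization, and we make no claim of computational efficiency.

The closest earlier methods are the shift tests of Harris (2020) and Yuan and Shou (2024). They are valid under stationarity alone, but they test independence, which here is a simple hypothesis, and they lose a factor two in the level. Our proof of the level adapts their averaging argument. Maximizing over a confidence set for a nuisance parameter is due to Berger and Boos (1994); see also Dufour (2006). In finite-dimensional regression, Lei and Bickel (2021) and Wen et al. (2022) obtain finite-sample tests of linear hypotheses for exchangeable errors. Pötscher and Preinerstorfer (2018) study size control for autocorrelated Gaussian errors, and the tests of Romano and Tirlea (2024) are asymptotically valid under weak dependence. None of these works reproduces the power of an arbitrary test of an arbitrary composite hypothesis.

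## 2 Scalar-on-function linear regression

We write the model as $Y=\mathbf X\beta_0+\varepsilon\in\mathbb R^n$. Here $\beta_0$ belongs to a separable Hilbert space $\mathcal H$ and $(\mathbf Xb)_i=\langle X_i,b\rangle$. The main case is $\mathcal H=L^2([0,1])$. If $\mathcal H$ is a Sobolev space, $X_i$ stands for the representer of $b\mapsto\int X_ib$. The null hypothesis is a Borel set $\Theta_0\subset\{b:\|b\|\le L\}$, which may depend on $n$, with $L$ fixed. Tests take values in $[0,1]$.

The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$, and $\|\cdot\|$ also denotes operator norms. The letter $g$ denotes an independent standard normal vector, and $\mathrm E_g$ is expectation with respect to it. For a vector or matrix $B$ with rows $B_t$ indexed by time, put

$$[B]=\sup_{\omega\in\mathbb R}\Big|\sum_tB_t\,e^{\mathrm it\omega}\Big|.$$

### 2.1 Calibration by time shifts

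Fix $\alpha\in(0,1)$, $\eta\in(0,1/4)$ and $\sigma>0$. For $n\ge\max\{16,1/\eta\}$ let

$$q=\lfloor\eta n\rfloor,\qquad N=n-2q,\qquad\gamma=\frac{\alpha}{4\log\log n}.$$

For $x\in\mathbb R^n$ and $|j|<q$ define the window $x^{(j)}=(x_{q+1+j},\dots,x_{q+N+j})$. Similarly, $\mathbf X^{(0)}$ consists of the central $N$ rows of $\mathbf X$. We abbreviate $\operatorname{av}_j=q^{-1}\sum_{|j|<q}$. The index $I$ ranges over the sets of $q$ consecutive integers containing $0$.

Let $\phi(\mathbf X^{(0)},Y^{(0)})$ be any test based on the central window. Its conditional power function under i.i.d. $N(0,\sigma^2)$ errors is

$$p(b)=\mathrm E_g\,\phi\big(\mathbf X^{(0)},\mathbf X^{(0)}b+\sigma g\big).$$

We transform $\phi$ in three steps.

**Smoothing.** Let $\mathcal Z\subset\mathbb R^n$ be spanned by the left singular vectors of $\mathbf X$ with singular values larger than $\gamma$, and let $k=\dim\mathcal Z$. If $k>N/2$, or if $x\mapsto x^{(0)}$ is not injective on $\mathcal Z$, we never reject. Otherwise let $P$ be the orthogonal projection onto $\{x^{(0)}:x\in\mathcal Z\}$. For $y\in\mathbb R^N$ define

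$$w(y)=\min\Big\{\frac{|y-Py|^2}{N-k},\,(1-\eta)\sigma^2\Big\},$$

$$\psi(y)=\mathrm E_g\,\phi\Big(\mathbf X^{(0)},\,Py+\sqrt{\sigma^2-w(y)}\,Pg+\sigma(g-Pg)\Big).$$

Thus artificial noise raises the estimated variance to $\sigma^2$.

**Localization.** Let $Hy$ be the element of $\mathcal Z$ whose central window is $Py$. Put $G_1(y)=[Hy]$ and $G_2(y)=|Py|$. With the residuals $R_b=Y-\mathbf Xb$, define

$$\mathcal B=\Big\{b:\ G_l\big(R_b^{(0)}\big)\le\gamma^{-1}\operatorname{av}_jG_l\big(R_b^{(j)}\big)\ \text{ for }l=1,2\Big\}.$$

**Calibration.** Define

$$\hat\alpha=\sup_{b\in\Theta_0\cap\mathcal B}\ \max_I\ \frac1q\sum_{j\in I}\psi\big(\mathbf X^{(0)}b+R_b^{(j)}\big),\qquad
\phi^*=\psi\big(Y^{(0)}\big)\min\Big\{1,\frac{\alpha-2\gamma}{\hat\alpha}\Big\}.\tag{2.1}$$

Here $\sup\emptyset=0$, and the minimum equals $1$ if $\hat\alpha=0$. The supremum is universally measurable. The transformation uses neither the law of the predictors nor that of the errors. The following result is proved in Section A.1.

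**Theorem 2.1 (Exactness).** *For every test $\phi$, the test $\phi^*$ is exact for $\Theta_0$.*

### 2.2 Preservation of the power function

For a sequence $x_i=h(\xi_i,\xi_{i-1},\dots)$ with i.i.d. innovations $\xi_i$, let $x_{i,l}$ be obtained by replacing $\xi_{i-l},\xi_{i-l-1},\dots$ with independent copies. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for moment norms. Let $(\lambda_j,f_j)$ be the eigenpairs of the covariance operator $C_X$ of the predictor in $\mathcal H$, in decreasing order. The effective dimension is

$$d_n=\sum_j\min\{1,n\lambda_j\}.$$

**Assumption 1.** The errors $\varepsilon_i=h(\xi_i,\xi_{i-1},\dots)$ are centred and independent of the predictors, and $\|\varepsilon_0\|_2+\sum_{l\ge1}\|\varepsilon_0-\varepsilon_{0,l}\|_2<\infty$.

**Assumption 2.** The tests $\phi=\phi_n$ satisfy $\sup_{b\in\Theta_0}p(b)\le\alpha+o_p(1)$.

**Assumption 3.** The predictors are i.i.d. centred Gaussian. Their covariance may depend on $n$, and satisfies $\operatorname{tr}C_X\le n^2$ and $d_n=O(n/\log^3n)$.

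**Remark 2.1.** Assumption 1 is weaker than the condition on the errors in Dette and Tang (2022). Since $d_n\le\sqrt n+n\sum_{j>\sqrt n}\lambda_j$, a fixed covariance satisfies Assumption 3 for large $n$ if

$$\sum_j\lambda_j\log^3j<\infty.\tag{2.2}$$

For $\mathcal H=L^2([0,1])$, this holds for every Hölder continuous covariance kernel. Indeed, approximation by step functions shows that $\sum_{j>J}\lambda_j$ then decays polynomially in $J$.

We call $\phi$ *invariant* if $\phi(V\mathbf X^{(0)},Vy)=\phi(\mathbf X^{(0)},y)$ for all orthogonal $N\times N$ matrices $V$. Under Assumption 3 this is no restriction, because averaging $\phi$ over $V$ preserves both Assumption 2 and $\mathrm E\,p(b)$. Our main theorem is proved in Section A.3.

**Theorem 2.2 (Preservation of power).** *Suppose that Assumptions 1–3 hold, that $\phi$ is invariant and that $\operatorname{var}(\varepsilon_0)<(1-\eta)\sigma^2$. Then*

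$$\sup_{\|\beta_0\|\le L}\big|\mathrm E_{\beta_0}\phi^*-\mathrm E\,p(\beta_0)\big|\longrightarrow0.\tag{2.3}$$

If the test may depend on $C_X$, the whole cost can be expressed in sample size, and the competing test need only be valid on average over the predictors.

**Corollary 2.1.** *Let the predictors be i.i.d. centred Gaussian with a fixed covariance satisfying (2.2). Fix $\tau>0$ and $\delta\in(0,1)$. Let $\phi'$ be any test based on $\lfloor(1-\delta)n\rfloor$ observations whose unconditional power function $p'$ under i.i.d. $N(0,\tau^2)$ errors satisfies $\sup_{\Theta_0}p'\le\alpha+o(1)$. Then there is an exact test $\phi^*$ based on $n$ observations, depending on $C_X$ and $\tau$, such that*

$$\sup_{\|\beta_0\|\le L}\big|\mathrm E_{\beta_0}\phi^*-p'(\beta_0)\big|\longrightarrow0$$

*for every error process that satisfies Assumption 1 and has variance at most $\tau^2$.*

**Remark 2.2.** The range of $d_n$ in Theorem 2.2 is optimal up to the logarithmic factor. Let $X_i\sim N(0,\mathrm{Id}_D)$ with $n\ll D\ll n^2$, so that $d_n=D$. Take $\Theta_0=\{0\}$, and draw $\beta_0\sim N(0,(t/D)\mathrm{Id}_D)$ with $n^{-1/2}\ll t\ll\sqrt D/n$. The chi-square test based on $|Y^{(0)}|^2/\sigma^2$ has power tending to one.

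Now let the errors be i.i.d. $N(0,\tau^2)$. Given $\mathbf X$, the law of $Y$ is $N(0,\tau^2\mathrm{Id}+(t/D)\mathbf X\mathbf X^*)$. Its total variation distance from the null law $N(0,(\tau^2+t)\mathrm{Id})$ is at most a constant times $(t/D)\|\mathbf X\mathbf X^*-D\,\mathrm{Id}\|_F=O_p(tn/\sqrt D)=o_p(1)$. Hence every exact test has average power at most $\alpha+o(1)$.

### 2.3 Dependent predictors

Any power result needs a condition on the temporal structure of the predictors. If all $X_i$ are equal, then $Y$ is stationary for every slope, and no exact test has power above $\alpha$.

**Assumption 4.** The predictors $X_i=h_X(\xi_i',\xi_{i-1}',\dots)$ are centred, with $\mathrm E\|X_0\|^2<\infty$ and $d_n=O(\sqrt n/\log^2n)$. There are a constant $c_0$ and a summable sequence $(\delta_l)$ such that, for all $b\in\mathcal H$,

$$\|\langle X_0,b\rangle\|_4\le c_0\|\langle X_0,b\rangle\|_2,\qquad\|\langle X_0-X_{0,l},b\rangle\|_4\le\delta_l\|\langle X_0,b\rangle\|_2.$$

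The next theorem does not require invariance. It is proved in Section A.4.

**Theorem 2.3.** *Suppose that Assumptions 2 and 4 hold. Let the errors be i.i.d. $N(0,\tau^2)$ and independent of the predictors, with $\tau^2<(1-\eta)\sigma^2$. Then (2.3) holds.*

**Remark 2.3.** Let $\mathcal H$ be the Sobolev space of order $m>1/2$, as in Dette and Tang (2022), and let $\mathrm E\|X_0\|_{L^2}^2<\infty$. The embedding into $L^2$ has singular values $O(j^{-m})$, and the covariance in $L^2$ has eigenvalues $O(j^{-1})$. Hence $\lambda_j=O(j^{-2m-1})$ and $d_n=O(n^{1/(2m+1)})$. The dimension condition is therefore automatic for hypotheses bounded in Sobolev norm.

**Remark 2.4.** Theorem 2.3 also covers Gaussian autoregressive errors, for tests based on data prewhitened by the autoregressive filter. Filtering preserves Assumption 4, because the modulus of the transfer function is bounded above and away from zero. It also preserves stationarity, so a wrong filter affects the power but not the level.

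## 3 Relevant hypotheses

We return to (1.2), with $\mathcal H=L^2([0,1])$. The null hypothesis is the whole ball, with no smoothness restriction. Let the predictors be i.i.d. centred Gaussian with $\lambda_j=j^{-2r}$, $r>1/2$, and a complete system of eigenfunctions. Write $\beta_j=\langle\beta,f_j\rangle$. For $s>0$ and $R^2>\Delta\ge0$, define

$$\mathcal E=\Big\{\beta:\sum_jj^{2s}\beta_j^2\le R^2\Big\},\qquad\Theta_1(\rho)=\{\beta\in\mathcal E:\|\beta\|^2\ge\Delta+\rho\}.$$

With $\nu=4r+1$ and $\tau>0$, put

$$K(\rho)=\Big\{\frac{(\nu+4s)(R^2-\Delta)}{\nu\rho}\Big\}^{1/(2s)},\qquad u_n(\rho)=\frac{n\rho}{\tau^2}\Big\{\frac{\nu(\nu+2s)}{(\nu+4s)K(\rho)^\nu}\Big\}^{1/2}.$$

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The following theorem is proved in Section A.5.

**Theorem 3.1.** *Fix $\delta>0$. The tests below may depend on $C_X$, $s$, $R$ and $\tau$. In (a) and (c), the power bound holds for every error process that satisfies Assumption 1 and has variance at most $\tau^2$.*

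*(a) Let $s<r+1/4$ and $u_n(\rho_n)\to u\in(0,\infty)$, so that $\rho_n\asymp n^{-4s/(4s+\nu)}$. There are exact tests of (1.2) with*

$$\liminf_{n\to\infty}\ \inf_{\beta\in\Theta_1(\rho_n)}\mathrm E_\beta\phi^*\ge\Phi(u-z_\alpha)-\delta.$$

*(b) In the situation of (a), let the errors be i.i.d. $N(0,\tau^2)$. All tests $\phi'$ with unconditional level $\alpha+o(1)$ under these errors satisfy*

$$\limsup_{n\to\infty}\ \inf_{\beta\in\Theta_1(\rho_n)}\mathrm E_\beta\phi'\le\Phi(u-z_\alpha).$$

*(c) Let $s>r+1/4$ and $\Delta>0$. There are exact tests of (1.2) with the following property. If $\beta^{n}\in\mathcal E$, $\beta^{n}\to\beta^*$ in $L^2$ and $\sqrt n(\|\beta^{n}\|^2-\Delta)\to h\ge0$, then*

$$\liminf_{n\to\infty}\mathrm E_{\beta^{n}}\phi^*\ge\Phi(h/\sigma_*-z_\alpha)-\delta,\qquad\sigma_*^2=4\tau^2\sum_j(\beta_j^*)^2/\lambda_j.$$

**Remark 3.1.** The weights and the prior behind (a) and (b) come from Gaussian signal detection (Ermakov, 1990; Ingster et al., 2012); see Kania et al. (2025) for tolerant testing in Gaussian models. The contribution here is that exact tests approach this power. In (c), exact tests approach the local power of the $z$-test with known variance, so the usual power loss of self-normalization can be avoided.

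## A Theoretical details of main results

Below, $c$ is a constant that does not depend on $n$, $\phi$, $\Theta_0$ or $\beta_0$ and may change between occurrences. "With high probability" means with probability tending to one.

### A.1 Proof of Theorem 2.1

Let $(F_j)_{j\in\mathbb Z}$ be stationary and non-negative. Let $M_j$ be the largest average of the sequence over $q$ consecutive integers that include $j$. For $1\le j\le q$ we have $M_j\ge q^{-1}\sum_{i=1}^qF_i$. With $0/0=0$, stationarity gives

$$\mathrm E\frac{F_0}{M_0}=\mathrm E\,\frac1q\sum_{j=1}^q\frac{F_j}{M_j}\le1.\tag{A.1}$$

Fix the predictors, and note that $R_{\beta_0}=\varepsilon$. Apply (A.1) to $F_j=G_l(\varepsilon^{(j)})$. Since $M_0\le\operatorname{av}_jF_j$, Markov's inequality yields, for every $\beta_0$,

$$\mathrm P(\beta_0\notin\mathcal B)\le2\gamma.\tag{A.2}$$

Now let $\beta_0\in\Theta_0$ and $F_j=\psi(\mathbf X^{(0)}\beta_0+\varepsilon^{(j)})$. On $\{\beta_0\in\mathcal B\}$ we have $\hat\alpha\ge M_0$, and so $\phi^*\le(\alpha-2\gamma)F_0/M_0$. By (A.1) and (A.2), $\mathrm E\phi^*\le\alpha$. ∎

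### A.2 A reduction common to Theorems 2.2 and 2.3

Rescale so that $\sigma=1$, and let $\beta_0$ run through an arbitrary sequence in the ball. Removing the first $J$ principal components gives $\mathrm Ek\le J+n\gamma^{-2}\sum_{j>J}\lambda_j$. Optimizing over $J$ yields

$$\mathrm Ek\le d_n/\gamma^2.\tag{A.3}$$

In both proofs we show that, with high probability, $\mathcal Z$ has a basis $Z\in\mathbb R^{n\times k}$ such that $W=Z^{(0)}$ has orthonormal columns and $\|Z\|\le c$. We work on this event. Then $P=WW^\top$ and $H=ZW^\top$. Write the projection of $\mathbf Xb$ onto $\mathcal Z$ as $Z\theta(b)$, so that $|\mathbf Xb-Z\theta(b)|\le\gamma\|b\|$.

For $u\in\mathbb R^k$ and $0\le w\le1-\eta$, define

$$\phi_0(u)=\mathrm E_g\phi(\mathbf X^{(0)},Wu+g-Pg),\qquad\Psi(u,w)=\mathrm E_g\phi_0(u+\sqrt{1-w}\,g),\qquad\pi(u)=\Psi(u,0).$$

Then $\psi(Wu+y)=\Psi(u+W^\top y,w(y))$. Pinsker's inequality for Gaussian laws, together with $|w(y)-w(y')|\le2|y-y'|/\sqrt{N-k}$, gives

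$$\begin{aligned}|\Psi(u,w)-\Psi(u',w')|&\le c\big(|u-u'|+\sqrt k\,|w-w'|\big),\\ |\psi(y)-\psi(y')|&\le c\big(|W^\top(y-y')|+\sqrt{k/n}\,|y-y'|\big).\end{aligned}\tag{A.4}$$

By Parseval's identity, $x\in\mathbb R^n$ and any matrix $B$ with $N$ rows satisfy

$$|x|\le[x]\le\sqrt n\,|x|,\qquad\sum_{|j|<q}|B^\top x^{(j)}|^2\le\min\big\{\|B\|_F^2[x]^2,\ [B]^2|x|^2\big\}.\tag{A.5}$$

With high probability $2L\|\mathbf X\|\le n^2$. Let $\mathcal N\ni0$ be a $\gamma$-net of the ball of radius $n^2$ in $\mathbb R^k$, with $\log\#\mathcal N\le ck\log n$. For $a\in\mathcal N$ put

$$e_a=\varepsilon+Za,\qquad\vartheta_a=\theta(\beta_0)-a,\qquad F_I(a)=\frac1q\sum_{j\in I}\psi\big(W\vartheta_a+e_a^{(j)}\big).$$

To each $b$ with $\|b\|\le L$, assign a point $a\in\mathcal N$ within distance $\gamma$ of $\theta(\beta_0-b)$, choosing $a=0$ for $b=\beta_0$. Then

$$|R_b-e_a|+|\mathbf X^{(0)}b-W\vartheta_a|+|p(b)-\pi(\vartheta_a)|\le c\gamma.\tag{A.6}$$

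Call $a$ *active* if it is assigned to some $b\in\Theta_0\cap\mathcal B$. It suffices to prove

$$\max_{a\text{ active}}\max_I|F_I(a)-\pi(\vartheta_a)|=o_p(1),\qquad\mathrm E\big\{\psi(W\vartheta_0+\varepsilon^{(0)})-\pi(\vartheta_0)\big\}\to0.\tag{A.7}$$

Indeed, the first statement, (A.4), (A.6) and Assumption 2 give $\hat\alpha\le\alpha+o_p(1)$. Hence $\phi^*-\psi(Y^{(0)})=o_p(1)$. The second statement, (A.4) and (A.6) give $\mathrm E\psi(Y^{(0)})-\mathrm Ep(\beta_0)\to0$.

If $k=0$, then $\psi$ is constant and (A.7) is trivial. So we assume $k\ge1$.

### A.3 Proof of Theorem 2.2

Put

$$\kappa=(k+\log n)\log n,\qquad\Lambda=1+[\varepsilon]^2/n,\qquad\varrho=\gamma^{-1}\sqrt{\kappa\Lambda/n},\qquad w_j=|\varepsilon^{(j)}|^2/N.$$

Lemma B.2 gives $\Lambda=O_p(\log n)$, so $\varrho=o_p(1)$ by (A.3). By the ergodic theorem, $\max_{|j|<q}|w_j-\operatorname{var}(\varepsilon_0)|=o_p(1)$.

**Step 1: the distribution of the design.** The law of $\mathbf X$ is invariant under rotations of $\mathbb R^n$. Given $k$, the space $\mathcal Z$ is therefore distributed as the range of an $n\times k$ standard Gaussian matrix $\Gamma$, and we may take $Z=\Gamma(\Gamma^{(0)\top}\Gamma^{(0)})^{-1/2}$. Let $A$ be $Z$ with its central rows set to zero. Lemma B.1(c), and chi-square tail bounds on the grid of Lemma B.1(d), show that with high probability

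$$\|Z\|\le c,\qquad[Z]^2+[A]^2\le c(k+\log n).\tag{A.8}$$

Now rotate the central $N$ rows of $\mathbf X$ by an independent Haar matrix. This does not change the law of the design. It leaves $k$, $A$ and $\theta$ unchanged, and also $\phi_0$, because $\phi$ is invariant.

We condition on the errors and the unrotated design. Then these objects are fixed, and $W$ is uniform among the $N\times k$ matrices with orthonormal columns. We may assume that $A$ obeys (A.8), and that $\varrho$ and $\max_j|w_j-\operatorname{var}(\varepsilon_0)|$ are bounded by a deterministic null sequence.

For $a\in\mathcal N$ put $v=a/|a|$, or take any unit vector if $a=0$. Let $z=Wv$ and $W_\perp=W-zv^\top$. The vector $e_a$ depends on $W$ only through $z$. Given $z$, the matrix $W_\perp$ is a uniform isometry from $v^\perp$ into $z^\perp$.

Since $\log(q\,\#\mathcal N)\le c\kappa$, Lemma B.1(a) gives the following bound.

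> (∗) Given $z$, an $\ell$-Lipschitz function of $W$ lies within $c\ell\sqrt{\kappa/n}$ of its conditional mean, except with probability $(nq\,\#\mathcal N)^{-1}$. The same bound holds for an $\ell$-Lipschitz function of $z$ and its mean.

We may therefore use (∗) for all $a$ and $I$ simultaneously.

**Step 2: shifting and refitting is a contraction.** We claim that, with high probability,

$$\operatorname{av}_jG_1\big(e_a^{(j)}\big)\le c\sqrt{\kappa/n}\,[e_a]\qquad\text{for all }a\in\mathcal N.\tag{A.9}$$

Fix $a$, condition on $z$, and write $e=e_a$. If $H$ and $H'$ correspond to $W$ and $W'$, then $\|H-H'\|_F\le c\|W-W'\|_F$. By (A.5),

$$\operatorname{av}_j\big[(H-H')e^{(j)}\big]\le\sqrt n\,\operatorname{av}_j\big|(H-H')e^{(j)}\big|\le c[e]\,\|W-W'\|_F.$$

By (∗), it remains to bound the conditional mean. For $y=e^{(j)}$, decompose

$$Hy=(z^\top y)Zv+AW_\perp^\top y+(P-zz^\top)y,$$

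where the last vector is placed in the central window.

For the first term, (A.5) gives $\operatorname{av}_j|z^\top e^{(j)}|\le c[e]/\sqrt n$. The factor $[Zv]$ is determined by $z$, and it is at most $c\sqrt\kappa$ on the event (A.8).

For the second term, linear forms of $W_\perp^\top y$ with unit coefficient vectors are sub-Gaussian with parameter $c|y|/\sqrt n$. Lemma B.1(d) and the maximal inequality for sub-Gaussian variables give

$$\mathrm E\big([AW_\perp^\top y]\mid z\big)\le c[A]\,|y|\sqrt{\log n/n}\le c\sqrt{\kappa/n}\,[e].$$

For the third term, let $y'=y-(z^\top y)z$. The matrix $P-zz^\top$ is a uniform projection of rank $k-1$ in $z^\perp$. Hence, if $y'\ne0$,

$$(P-zz^\top)y=Qy'+\sqrt{Q(1-Q)}\,|y'|\,\zeta.$$

Here $Q\in[0,1]$ has mean $(k-1)/(N-1)$, and $\zeta$ is independent of $Q$ and uniform on the unit sphere of $\{z,y'\}^\perp$. As before, the mean of $[\zeta]$ is at most $c\sqrt{\log n}$. The Dirichlet kernel has $L^1$-norm $O(\log n)$, so $[y']\le c[e]\log n+\sqrt n\,|z^\top y|$. Averaged over $j$, the third term therefore contributes at most

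$$c\Big\{\frac{k\log n}{n}+\sqrt{\frac{k\log n}{n}}\Big\}[e]\le c\sqrt{\kappa/n}\,[e].$$

This proves (A.9).

**Step 3: localization.** Let $a$ be active. We have $G_1(y)\le[Z]\,|y|$. The definition of $\mathcal B$ and (A.6) thus give

$$G_1(e_a^{(0)})\le\gamma^{-1}\operatorname{av}_jG_1(e_a^{(j)})+c\sqrt\kappa.$$

By (A.2), the same inequality holds for $a=0$ with high probability. Since $H(Za)^{(0)}=Za$, (A.9) yields

$$[Za]\le G_1(e_a^{(0)})+G_1(\varepsilon^{(0)})\le c\gamma^{-1}\sqrt{\kappa/n}\,\big([\varepsilon]+[Za]\big)+c\sqrt\kappa.$$

The coefficient of $[Za]$ on the right tends to zero. With high probability, every active $a$ therefore satisfies

$$[Za]\le c\varrho\sqrt n.\tag{A.10}$$

**Step 4: the uniform law of large numbers.** Fix $a$ and $I$. The event (A.10) is determined by $z$, and we condition on a value of $z$ for which it holds. Write

$$e=e_a,\qquad x_j=z^\top e^{(j)},\qquad\bar w_j=\frac{|e^{(j)}|^2-x_j^2}{N-1}.$$

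Then $[e]\le c\sqrt{n\Lambda}$ and $|e^{(j)}|\le c\sqrt n$. Moreover, $\bar w_j\le1-\eta$ for large $n$.

The quantity $w(e^{(j)})$ is the truncation at $1-\eta$ of $(|e^{(j)}|^2-|W^\top e^{(j)}|^2)/(N-k)$. By (A.4), the $j$th summand of $F_I(a)$ is thus a $c$-Lipschitz function of $W^\top e^{(j)}$. By (A.5), $F_I(a)$ is $c\sqrt\Lambda$-Lipschitz in $W$. Hence (∗) gives

$$|F_I(a)-\mathrm E(F_I(a)\mid z)|\le c\varrho.\tag{A.11}$$

To compute the conditional mean, write $W^\top e^{(j)}=x_jv+U$. The vector $U\in v^\perp$ is distributed as $k-1$ coordinates of a uniform point on the sphere of radius $\sqrt{(N-1)\bar w_j}$ in $\mathbb R^{N-1}$. Its squared norm has mean $(k-1)\bar w_j$ and variance at most $ck$. Therefore

$$\mathrm E\big(|w(e^{(j)})-\bar w_j|\mid z\big)\le c\sqrt k/n.$$

By (A.4), replacing $w(e^{(j)})$ with $\bar w_j$ costs at most $ck/n$. By Lemma B.1(b), replacing $U$ with $\sqrt{\bar w_j}$ times a standard normal vector in $v^\perp$ costs another $ck/n$. The artificial noise then brings the variance in $v^\perp$ to exactly one. Consequently

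$$\mathrm E(F_I(a)\mid z)=\frac1q\sum_{j\in I}T(x_j,\bar w_j)+O(k/n),\qquad T(x,w)=\mathrm E\,\phi_0\big(\vartheta_a+(x+\sqrt{1-w}\,g_1)v+g_\perp\big),$$

where $g_1$ and $g_\perp$ are independent and standard normal in $\mathbb R$ and $v^\perp$.

Only one coordinate depends on $(x,w)$, so $T$ is $c$-Lipschitz in both arguments. By (A.5) and (A.10),

$$\operatorname{av}_j|x_j-z^\top\varepsilon^{(j)}|\le\frac{c[Za]}{\sqrt n}\le c\varrho,\qquad\operatorname{av}_j|\bar w_j-w_j|\le c\Big(\frac{|Za|}{\sqrt n}+\frac\Lambda n\Big)\le c\varrho.$$

Thus $\mathrm E(F_I(a)\mid z)$ lies within $c\varrho$ of

$$S(z)=\frac1q\sum_{j\in I}T\big(z^\top\varepsilon^{(j)},w_j\big).$$

By (A.5), $S$ is $c\sqrt\Lambda$-Lipschitz on the whole sphere. By Lemma B.1(b), its mean is $\pi(\vartheta_a)+O(1/n)$. Hence (∗) gives $|S(z)-\pi(\vartheta_a)|\le c\varrho$. Together with (A.11) and Step 3, this proves the first part of (A.7).

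For the second part, repeat the computation of the mean for the fixed vector $\varepsilon^{(0)}$, without conditioning on $z$. It shows that the mean of $\psi(W\vartheta_0+\varepsilon^{(0)})$ over $W$ is $\pi(\vartheta_0)+O(k/n)$. ∎

### A.4 Proof of Theorem 2.3

**Step 1: the design.** Let $\mu=\gamma^2/n$ and $\zeta_{i,l}=\langle X_i,f_l\rangle/\sqrt{\lambda_l+\mu}$. The variances $v_l=\lambda_l/(\lambda_l+\mu)$ have sum $D\le d_n/\gamma^2$.

By Assumption 4 and Lemma B.2, the average of $\zeta_{i,l}\zeta_{i,l'}$ over the sample, or over the central window, has variance at most $cv_lv_{l'}/n$. Summing over $l,l'$ gives $cD^2/n=o(1)$. Put $Q(b)=n\langle b,(C_X+\mu)b\rangle$. Then, uniformly in $b$,

$$\big||\mathbf Xb|^2-n\langle b,C_Xb\rangle\big|+\big||\mathbf X^{(0)}b|^2-N\langle b,C_Xb\rangle\big|\le o_p(1)\,Q(b).$$

On the span of the $k$ leading right singular vectors we have $n\mu\|b\|^2\le|\mathbf Xb|^2$. With high probability, all such $b$ therefore satisfy

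$$Q(b)\le3|\mathbf Xb|^2\le c|\mathbf X^{(0)}b|^2.$$

This proves that $Z$ exists and that $\|Z\|\le c$. The Cauchy–Schwarz inequality and Lemma B.2 also give

$$k\le[W]^2\le\frac cn\sum_l\big[\zeta_{\cdot,l}^{(0)}\big]^2=O_p(D\log n).$$

**Step 2: the shifts.** Put $\chi=[W]^2/n$, and note that $|\varepsilon|\le c\sqrt n$ with high probability. We argue as in Step 3 of Section A.3, now with $G_2$ and the bound $[B]^2|x|^2$ in (A.5). Every active $a$ satisfies

$$|a|\le c\gamma^{-1}\sqrt\chi\,(|\varepsilon|+|a|)+c,\qquad\text{and hence}\qquad|a|\le c\gamma^{-1}[W].$$

By (A.4) and (A.5), the map $e\mapsto q^{-1}\sum_{j\in I}\psi(W\vartheta_a+e^{(j)})$ is $c\sqrt\chi$-Lipschitz. Replacing $e_a$ with $\varepsilon$ therefore changes $F_I(a)$ by at most $c\gamma^{-1}[W]^2/\sqrt n=o_p(1)$.

Condition on the predictors. By Gaussian concentration and a union bound, all the resulting averages lie within $c\sqrt{\chi k\log n}=o_p(1)$ of their means, with high probability. Finally, $W^\top\varepsilon^{(j)}\sim N(0,\tau^2\mathrm{Id}_k)$ and $\mathrm E|w(\varepsilon^{(j)})-\tau^2|\le c/\sqrt n$. By (A.4), every summand has conditional mean $\pi(\vartheta_a)+O(\sqrt{k/n})$. This proves both parts of (A.7). ∎

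### A.5 Proofs of Corollary 2.1 and Theorem 3.1

Put $\sigma^2=\tau^2/(1-2\eta)$ and $\varsigma^2=(1+\eta)\sigma^2/N$. Consider any test of level $\alpha+o(1)$ in the sequence model $\mathcal S(\varsigma)$ of Lemma B.3. Part (a) of that lemma turns it into an invariant test that satisfies Assumption 2 and has the same power up to $o(1)$. By Theorems 2.1 and 2.2, an exact test reproduces this power function.

**Proof of Corollary 2.1.** Choose $\eta$ with $(1+\eta)^2(1-\delta)<(1-2\eta)^2$. By Lemma B.3(b), the test $\phi'$ can then be simulated in $\mathcal S(\varsigma)$. ∎

**Proof of Theorem 3.1(a) and (c).** It suffices to construct a test in $\mathcal S(\varsigma)$. Take $K=K(\rho_n)$ in (a) and $K=n^{2/(4s+\nu)}$ in (c). Put

$$x_j=y_j/\varsigma,\qquad\ell_j=\big(1-(j^{2s}-1)/K^{2s}\big)_+,\qquad t_j=\varsigma^2\ell_j/\lambda_j,$$

$$\hat T=\sum_jt_j(x_j^2-1),\qquad\hat v^2=\Big\{\sum_jt_j^2(4x_j^2-2)\Big\}_+.$$

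We reject if $\hat T>\Delta+z_\alpha\hat v$. The mean and variance of $\hat T$ are

$$\mathrm E\hat T=\sum_j\ell_j\beta_j^2,\qquad v^2=2\sum_jt_j^2+4\varsigma^2\sum_j\ell_j^2\beta_j^2/\lambda_j.$$

Let $t_*=\max_jt_j$, so that $t_*/v\le cK^{-1/2}$. For $l\ge3$, the $l$th cumulant of $\hat T$ is at most $c_lt_*^{l-2}v^2$. The sum inside $\hat v^2$ has mean $v^2$ and variance at most $16t_*^2v^2$. Hence, uniformly in $\beta$, the rejection probability is

$$\Phi\big((\mathrm E\hat T-\Delta)/v-z_\alpha\big)+o(1).$$

Since $\mathrm E\hat T\le\|\beta\|^2$, the level is $\alpha+o(1)$ on the whole ball. On $\mathcal E\cap\{\|\beta\|^2\ge\Delta\}$ we have $\mathrm E\hat T\ge\|\beta\|^2-K^{-2s}(R^2-\Delta)$. Furthermore,

$$2\sum_jt_j^2\sim\frac{16s^2\varsigma^4K^\nu}{\nu(\nu+2s)(\nu+4s)}.$$

In (a), the second term of $v^2$ is $O(n^{-1}K^{2(r-s)_+})=o(\rho_n^2)$ on $\mathcal E$, because $s<r+1/4$. On $\Theta_1(\rho_n)$ we also have $\mathrm E\hat T-\Delta\ge4s\rho_n/(\nu+4s)$. Thus

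$$\frac{\mathrm E\hat T-\Delta}{v}\ge\frac{\tau^2}{n\varsigma^2}\,u+o(1).$$

In (c), $K^{-2s}=o(n^{-1/2})$ and $\sum_jt_j^2=o(n^{-1})$. Since $s>r$, we obtain $v^2\sim\varsigma^2\sigma_*^2/\tau^2$ along $\beta^n$.

In both cases the claim follows, because $\lim_nn\varsigma^2/\tau^2$ tends to one as $\eta\downarrow0$. ∎

**Proof of Theorem 3.1(b).** By Lemma B.3(b), it suffices to bound the power in $\mathcal S(\varsigma)$ with $\varsigma^2=\tau^2/\{(1+\eta)n\}$. Take the null point $\sqrt\Delta f_1$, and let $K'=(1-\eta)K(\rho_n)$. Under the prior, $\beta_1=\sqrt\Delta$, and for $j\ge2$ the $\beta_j$ are independent $N(0,v_j)$ with

$$v_j\propto j^{4r}\big(1-(j/K')^{2s}\big)_+,\qquad\sum_jv_j=(1-\eta)^{-s}\rho_n.$$

Riemann sums give $\sum_jj^{2s}v_j\to(1-\eta)^s(R^2-\Delta)$. By Chebyshev's inequality, the prior mass of $\Theta_1(\rho_n)$ tends to one.

The numbers $h_j=\lambda_jv_j/\varsigma^2$ satisfy $\max_jh_j\to0$ and $\frac12\sum_jh_j^2\to u_\eta^2$, where $u_\eta=(1+\eta)(1-\eta)^{-s-\nu/2}u$. Under the null point, the log-likelihood ratio of the mixture is

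$$\frac12\sum_j\Big\{\frac{h_j}{1+h_j}\,g_j^2-\log(1+h_j)\Big\}\ \overset{d}{\longrightarrow}\ N(-u_\eta^2/2,\,u_\eta^2).$$

The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting average power by $\Phi(u_\eta-z_\alpha)$. Let $\eta\downarrow0$. ∎

## B Auxiliary lemmas

The first lemma collects known facts.

**Lemma B.1.**

*(a) (Meckes, 2019, Theorem 5.17.) Let $W$ be uniform among the $N\times k$ matrices with orthonormal columns, where $k<N$. If $F$ is $\ell$-Lipschitz in Frobenius norm, then $\mathrm P(|F(W)-\mathrm EF(W)|>t)\le2\exp\{-(N-2)t^2/(24\ell^2)\}$.*

*(b) (Diaconis and Freedman, 1987.) For $k\le N-4$, the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$ are within total variation distance $2(k+3)/(N-k-3)$ of $N(0,\mathrm{Id}_k)$.*

*(c) (Davidson and Szarek, 2001.) For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.*

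*(d) (A consequence of Bernstein's inequality for trigonometric polynomials.) If $B$ has at most $n$ rows, then $[B]$ is at most twice the corresponding maximum over $8n$ equidistant frequencies.*

**Lemma B.2.** *Let $x_i=h(\xi_i,\xi_{i-1},\dots)$ be real and centred, and let $S=\|x_0\|_2+\sum_{l\ge1}\|x_0-x_{0,l}\|_2$. Then $x=(x_1,\dots,x_n)$ satisfies*

$$\mathrm E\Big(\sum_{i=1}^nx_i\Big)^2\le nS^2,\qquad\mathrm E\big([x]^2\big)\le cS^2n\log n.$$

*Proof.* Let $\mathcal F_i=\sigma(\xi_i,\xi_{i-1},\dots)$ and $D_{i,l}=\mathrm E(x_i\mid\mathcal F_{i-l})-\mathrm E(x_i\mid\mathcal F_{i-l-1})$. Then $x_i=\sum_{l\ge0}D_{i,l}$. For $l\ge1$, the variable $x_{i,l}$ is centred and independent of $\mathcal F_{i-l}$, so $\|D_{i,l}\|_2\le\|x_0-x_{0,l}\|_2$. For fixed $l$, the $D_{i,l}$ are martingale differences in $i$. Minkowski's inequality gives the first bound.

Martingale differences $V_i$ in $\ell_p$, $p\ge2$, satisfy $\mathrm E\|\sum_iV_i\|_{\ell_p}^2\le(p-1)\sum_i\mathrm E\|V_i\|_{\ell_p}^2$ (Pinelis, 1994). Apply this with $p=\log(16n)$ and $V_i=D_{i,l}(\cos i\omega,\sin i\omega)_\omega$, where $\omega$ runs over the grid of Lemma B.1(d). Then $\|V_i\|_{\ell_p}\le e|D_{i,l}|$. Minkowski's inequality over $l$ gives the second bound. ∎

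The last lemma is an elementary comparison of experiments, in the spirit of Meister (2011).

**Lemma B.3.** *Let the predictors be i.i.d. centred Gaussian with a fixed covariance satisfying (2.2). Put $J=\min\{\lfloor n/\log n\rfloor,\operatorname{rank}C_X\}$, and let $\mathcal S(\varsigma)$ be the model*

$$y_j=\sqrt{\lambda_j}\,\langle\beta,f_j\rangle+\varsigma g_j,\qquad j\le J.$$

*Consider $m\asymp n$ observations from (1.1) with i.i.d. $N(0,\sigma^2)$ errors. The following hold uniformly in $\|\beta\|\le L$.*

*(a) If $\varsigma^2\ge(1+\eta)\sigma^2/m$, an invariant randomization of the observations has the law of $\mathcal S(\varsigma)$, conditionally on the predictors, up to $o_p(1)$ in total variation.*

*(b) If $\varsigma^2\le\sigma^2/\{(1+\eta)m\}$, a randomization of $\mathcal S(\varsigma)$ has the law of the observations, up to $o(1)$ in total variation.*

*Proof.* By Chevet's inequality (Vershynin, 2018, Section 8.7), the design restricted to the components $j>J$ has expected operator norm at most

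$$c\Big\{\sqrt{m\lambda_{J+1}}+\Big(\sum_{j>J}\lambda_j\Big)^{1/2}\Big\}.$$

This tends to zero by (2.2). These components therefore change the conditional law of $Y$ by $o_p(1)$ in total variation.

Let $\Gamma$ be the $m\times J$ matrix of standardized scores. By Lemma B.1(c), the eigenvalues of $\Gamma^\top\Gamma/m$ lie between $(1+\eta)^{-1}$ and $1+\eta$ with high probability. On this event, for (a) use

$$(\Gamma^\top\Gamma)^{-1}\Gamma^\top Y+\{\varsigma^2\mathrm{Id}-\sigma^2(\Gamma^\top\Gamma)^{-1}\}^{1/2}g.$$

For (b), draw new predictors and use the responses $\Gamma y+(\sigma^2\mathrm{Id}-\varsigma^2\Gamma\Gamma^\top)^{1/2}g$. ∎
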